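# Uniform estimation of a monotone regression function under multistage designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experimenter sees $n$ uniformly distributed covariates in turn and may observe, on average, $K$ of the responses. The errors are standard normal, and the regression function is nondecreasing and lies in the unit ball of the first order Sobolev space. The minimax risk in the supremum norm, over all decision rules and estimators, is shown to be of exact order $n^{-1/4}+(\log K/K)^{1/3}$. For rules with a fixed number $r$ of stages, it is of exact order $n^{-1/4}+K^{-\gamma_r}$, where $\gamma_r=(2^r-1)/(3\cdot 2^r-2)$. If $K\le n^{3/4}$, then $(1+o(1))\log_2\log K$ stages are necessary and sufficient for the unrestricted rate. Each rate is attained by an isotonic smoothing spline with penalty one, under an explicit rule.

*Key words and phrases:* Isotonic smoothing spline; sequential design; minimax lower bound; number of stages.

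## 1. Introduction

An experimenter who may skip responses will want to know how many can be skipped without loss. Tantiyaswasdikul and Woodroofe (1994) studied such designs for a nondecreasing regression function with a square integrable derivative. They proved that a piecewise linear isotonic smoothing spline, with a suitably growing penalty, is uniformly consistent away from the endpoints. Their design condition is that every subinterval receive at least a constant multiple of $n^p$ of the first $n$ responses, for some $p>1/2$.

Here we determine how far that conclusion can be improved, by any rule and any estimator, for uniform covariates, normal errors and the unit ball of their function space. With all $n$ responses, the best uniform rate is $n^{-1/4}$. To keep this rate, order $n^{3/4}\log n$ responses are necessary and sufficient. If they must be collected in a fixed number $r$ of stages, the required order is
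$$n^{3/4+1/\{4(2^r-1)\}},$$
that is, $n,\ n^{5/6},\ n^{11/14},\dots$. The gain comes from the choice of design. The spline itself attains every one of these bounds, on the closed interval, with the penalty fixed at one.

For nonsequential designs, Pal and Woodroofe (2007) give a distribution theory for the spline. Durot et al. (2012) and Yang and Barber (2019) give uniform rates for unsmoothed isotonic estimators when the slope is bounded. Sequential designs do not improve the minimax exponent over the usual unrestricted smoothness classes (Castro et al., 2005; Bull, 2013). They do help for Bull's detectable functions, and on a function by function basis in convex regression (Simchowitz et al., 2018). Multistage plans for locating a single point were studied by Lan et al. (2009) and Tang et al. (2011).

The closest precedent is Korneichuk's (1994) discovery that adaptive choice of points speeds the uniform recovery of a monotone Hölder function from exact values. See Krieg and Ullrich (2026, Example 9.2), and Gaillard et al. (2023) for integral norms. With noise, free choice of points and unlimited adaptation, the exponent $1/3$ can be obtained, up to logarithms, by repeated noisy bisection (Karp and Kleinberg, 2007; Okoroafor et al., 2023). What is added here is the exact order under joint limits on subjects and responses, the dependence on the number of stages, and attainment by the spline. Doubly logarithmic stage counts are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019). In the present problem they arise from the square in the Sobolev norm.

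Section 2 contains the model and the lower bounds. Section 3 gives a rule that attains them.

## 2. Lower bounds

*A covariate model.* Let $H$ be the space of absolutely continuous functions on $[0,1]$ for which
$$\|f\|_H^2=f(0)^2+\int_0^1 (f')^2\,dx<\infty .$$
Let $H_+$ be the cone of its nondecreasing members, and let $\mathcal M=\{\mu\in H_+:\|\mu\|_H\le1\}$. Suppose that
$$Y_k=\mu(X_k)+\varepsilon_k,\qquad k=1,\dots,n,$$
where $\mu\in\mathcal M$, the $X_k$ are uniform on $[0,1]$, the $\varepsilon_k$ are standard normal, and all are independent.

A decision rule sets $\delta_k=1$ if $Y_k$ is to be observed and $\delta_k=0$ otherwise. It may use $X_1,\dots,X_k$, the responses already observed, and an independent randomizer $U$. The *record* consists of $U$, the covariates, the decisions and the observed responses. Its law is $P_\mu$.

*Stages and risk.* A rule has $r$ *stages* if there are times $0=\tau_0\le\dots\le\tau_r=n$ such that $\tau_i$ and the $\delta_k$, $\tau_{i-1}<k\le\tau_i$, depend on the responses only through those observed by time $\tau_{i-1}$. It has *budget* $K$ if $E_\mu\sum_k\delta_k\le K$ for all $\mu\in\mathcal M$. Let
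$$R(n,K,r)=\inf\sup_{\mu\in\mathcal M}E_\mu\|\hat\mu-\mu\|_\infty ,$$
where the infimum is over all $r$-stage rules with budget $K$ and all estimators based on the record. Write $r=\infty$ if the stages are unrestricted. Define $\gamma_r$ by
$$\frac1{\gamma_r}=3+\frac1{2^r-1},\qquad \gamma_\infty=\frac13 .$$
Throughout, $c$ and $C$ are positive absolute constants, which may change from line to line. We assume that $K_0\le K\le n$, where $K_0$ is a large absolute constant.

*Information.* Let $N(Q)$ be the number of observed responses with covariate in the interval $Q$, and let $N_i(Q)$ count those from the first $i$ stages. The record through stage $i$ includes $U$ and all covariates, but no later responses.

**Lemma 1.** *Suppose that $|\mu-\nu|\le\eta I_Q$. Then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_\mu,P_\nu)\le\tfrac12\eta^2E_\mu N(Q).\tag{1}$$
*For any $t>0$, the total variation distance between the two laws of the record through stage $i$ is at most*
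$$P_\nu\{\eta^2N_i(Q)>t\}+\tfrac12\sqrt t.\tag{2}$$

**Proof.** Condition on $U$ and the covariates. By the chain rule, the divergence is $\frac12E_\mu\sum_k\delta_k[\mu(X_k)-\nu(X_k)]^2$, which gives (1).

For (2), halt the rule at the end of stage $i$, or earlier if it is about to make the count in $Q$ exceed $t/\eta^2$. By (1) and Pinsker's inequality, the laws of the halted record are within $\sqrt t/2$. The event $G=\{\eta^2N_i(Q)\le t\}$ is determined by the halted record, and on $G$ the halted and original records through stage $i$ agree. So, for any event $F$ of the latter record,
$$P_\nu(F)-P_\mu(F)\le P_\nu(G^c)+P_\nu(F\cap G)-P_\mu(F\cap G)\le P_\nu(G^c)+\tfrac12\sqrt t.\qquad\square$$

*Ramps.* Given $\eta>0$ and an interval $Q$ of length $|Q|$, let $\phi_Q$ be the continuous function which is $0$ to the left of $Q$, linear on $Q$, and $\eta$ to its right. If the $Q_j$ do not overlap, then
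$$\Big\|\sum_j\phi_{Q_j}\Big\|_H^2=\sum_j\frac{\eta^2}{|Q_j|}.$$
The ramps on the two halves $Q^0,Q^1$ of $Q$ agree outside $Q$, and their uniform distance is $\eta$.

**Lemma 2.** $R(n,K,\infty)\ge c\{n^{-1/4}+(\log K/K)^{1/3}\}$.

**Proof.** First take $\eta^4=1/(2n)$ and $|Q|=2\eta^2$. Then $\phi_{Q^0},\phi_{Q^1}\in\mathcal M$. By (1) and Pinsker's inequality, their laws are within $1/2$ in total variation. One of them therefore has risk at least $\eta/8$.

The second term is the cost of recovering many noisy bits without error (cf. Feige et al., 1994). Let $d$ be the least integer with $d^3\log d\ge K$, and let $\eta=1/(2d)$. Divide $[0,1]$ into equal intervals $Q_1,\dots,Q_d$. For $\theta\in\{0,1\}^d$, let $\mu_\theta=\sum_j\phi_{Q_j^{\theta_j}}\in\mathcal M$. Let $\hat\theta$ index a function $\mu_\theta$ nearest to $\hat\mu$, and let $\pi$ be the average over $\theta$ of $P_\theta(\hat\theta=\theta)$.

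Write $\theta^j$ for $\theta$ with its $j$th bit changed, and $\Lambda_j=\log(dP_\theta/dP_{\theta^j})$. Since $E_\theta(\Lambda_j)_-\le E_\theta e^{-\Lambda_j}=1$, (1) gives
$$\sum_jE_\theta(\Lambda_j)_+\le \tfrac12K\eta^2+d.$$
For $u>0$,
$$P_{\theta^j}(\hat\theta=\theta)\ge e^{-u}\{P_\theta(\hat\theta=\theta)-P_\theta(\Lambda_j>u)\}.$$
Sum over $j$ and average over $\theta$. The left side becomes the average probability of exactly one wrong bit, which is at most one. With $u=\frac12\log d$, Markov's inequality gives
$$\pi\le\frac1{\sqrt d}+\frac{K}{4d^3\log d}+\frac2{\log d}\le\frac12 .$$
So the maximum risk is at least $\eta/4\ge c(\log K/K)^{1/3}$. $\square$

*Decoys.* A ramp of width $w$ uses only $\eta^2/w$ of the squared norm. A single steep ramp can therefore be hidden among about $w/\eta^2$ ramps of width $w$, and this can be done at $r$ widths at once. The next proof removes one stage at a time, in the manner of round elimination (cf. Agarwal et al., 2017).

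**Lemma 3.** *Let $a$ and $b\ge0$ be integers with $K\le2^{3a+b}$ and $(2^r-1)(b+18)\le a$. Then $R(n,K,r)\ge2^{-a}/8$.*

**Proof.** Let $\eta=2^{-a}$. For $0\le i\le r$, let
$$e_i=(2^i-1)(b+18)-4i,\qquad w_i=2^{-e_i}\eta ,$$
and let $w_{r+1}=w_r/2$. Then $e_0=0$ and $e_i-2e_{i-1}=b+4i+10$. So the widths decrease, $w_{r+1}\ge8\eta^2$, and
$$2^{i+1}K\eta^4w_i/w_{i-1}^2\le2^{-3i-9},\qquad 1\le i\le r.\tag{3}$$

Divide $[0,1]$ into $1/\eta$ cells of length $\eta$, and place an independent uniform point in each. The *depth $i$ interval* of a cell is the dyadic interval of length $w_i$ containing its point. Let $d_i=\lfloor2^{-i-2}w_i/\eta^2\rfloor$. Uniformly at random and without replacement, choose one tagged cell and, for each $0\le i<r$, $d_i$ decoy cells of depth $i$. This is possible because $1+\sum d_i\le1+1/(2\eta)\le1/\eta$. Denote all these choices by $\omega$.

Let $\nu$ be the sum of the ramps of the decoys, each placed on the interval of its own depth. Let $Q_i$ be the depth $i$ interval of the tagged cell, and let
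$$\mu_i=\nu+\phi_{Q_i},\qquad 0\le i\le r+1.$$
Then $\|\mu_i\|_H^2\le\frac12+\frac18$, so $\mu_i\in\mathcal M$.

Let $P_i$ be the joint law of $\omega$ and the record when the regression function is $\mu_i$. Let $\mathcal G_i$ be generated by $\omega$ and the record through stage $i$. Let $\Delta_i$ be the total variation distance between $P_i$ and $P_{r+1}$ on $\mathcal G_i$, so that $\Delta_0=0$.

Fix $1\le i\le r$. Under $P_{i-1}$, the record is conditionally independent of $\omega$ given the function $\mu_{i-1}$. Given that function, the tagged ramp is equally likely to be any of its $d_{i-1}+1$ ramps of width $w_{i-1}$. Thus $Q_i$ is uniform over $(d_{i-1}+1)w_{i-1}/w_i$ nonoverlapping intervals. By the budget and (3),
$$\eta^2E_{i-1}N_i(Q_i)\le\frac{K\eta^2w_i}{(d_{i-1}+1)w_{i-1}}\le2^{-3i-9}.$$

The design of stage $i$ uses only earlier responses, so $N_i(Q_i)$ is $\mathcal G_{i-1}$-measurable. With $t=4^{-i-3}$, it follows that
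$$P_{r+1}\{\eta^2N_i(Q_i)>t\}\le\Delta_{i-1}+2^{-i-3}.$$
Since $|\mu_i-\mu_{r+1}|\le\eta I_{Q_i}$, we may apply (2) for each $\omega$ and average. This gives
$$\Delta_i\le\Delta_{i-1}+2^{-i-3}+2^{-i-4}.$$
Therefore $\Delta_r\le3/16$.

Under $P_r$, given the record, $\nu$ and $Q_r$, the interval $Q_{r+1}$ is equally likely to be either half of $Q_r$. So the event $\{\|\hat\mu-\mu_{r+1}\|_\infty\ge\eta/2\}$ has $P_r$-probability at least $1/2$. Its $P_{r+1}$-probability is then at least $5/16$, and the maximum risk is at least $5\eta/32$. $\square$

**Theorem 1.** *For $K_0\le K\le n$ and $1\le r\le\infty$,*
$$R(n,K,r)\ge c\left\{n^{-1/4}+\Big(\frac{\log K}K\Big)^{1/3}+K^{-\gamma_r}\right\}.$$

**Proof.** By Lemma 2, only the last term with finite $r$ needs attention. Let
$$a=\lceil\gamma_r(\log_2K+19)\rceil,\qquad b=\lfloor a/(2^r-1)\rfloor-18.$$
Then $3a+b\ge\log_2K$ and $2^{-a}\ge cK^{-\gamma_r}$. If $b\ge0$, Lemma 3 applies. If $b<0$, then $cK^{-\gamma_r}\le2^{-a}\le K^{-1/3}$, and Lemma 2 suffices. $\square$

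## 3. Attainment by isotonic smoothing splines

*A decision rule.* The rule samples at a rate roughly proportional to the square of the estimated slope. The slope at $x$ is measured by $\eta/\ell(x)$, where $\ell(x)$ estimates the distance over which $\mu$ rises by a multiple of $\eta$.

Fix $r\ge1$ and $0<\eta\le1/4$. Let $A$ be a large absolute constant, and put
$$B=A2^r\eta^{-1/(2^r-1)},\qquad\lambda=B\eta,\qquad\ell_*=\eta\sqrt\lambda .$$
For $A\ge8$, the inequalities $e^x\ge x$ and $r^3\le4\cdot2^r$ give
$$B\ge A\log(1/\eta),\qquad B\ge2r^3.\tag{4}$$
Let $\kappa_i=i^{-2}$ for $i<r$, and $\kappa_r=1$. Start from
$$\ell_0(x)=\max\{\ell_*,\min(\eta,x,1-x)\}.$$

Stage $i$ uses the next $n_i=\lceil\kappa_i\eta^{-4}\rceil$ subjects. Their responses are observed independently, with probabilities $\rho_i(X_k)/n_i$, where
$$\rho_i(x)=\frac{\kappa_i\lambda}{\eta^2\ell_{i-1}(x)^2}.$$
If $i<r$, let $\tilde\mu_i$ be the ordinary isotonic regression of the stage $i$ data. Interpolate it linearly and extend it by constants to $[0,1]$, taking it to be zero if there are no data. Set it equal to $-\infty$ on $(-\infty,0)$ and $+\infty$ on $(1,\infty)$. Then let
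$$h_i(x)=\inf\{t>0:\tilde\mu_i(x+t)-\tilde\mu_i(x-t)>3\eta\},$$
$$\ell_i=\min\{\ell_{i-1},\ \max(h_i,\ i^3\ell_{i-1}^2/\lambda,\ \ell_*)\}.$$

Since $\ell_i\ge\ell_*$, the sampling probabilities are at most one. If $\lambda\ge1$, as happens when $r=1$, then every $\ell_i$ is identically $\ell_*$. If $\lambda<1$, then $\ell_i\le\eta$. In either case
$$|\ell_i(x)-\ell_i(y)|\le|x-y|.\tag{5}$$
For $\lambda<1$ this follows by induction, since $h_i$ has the same property and $2i^3\eta/\lambda\le1$.

The estimator $m$ is the isotonic smoothing spline of the last stage, with penalty one. That is, $m$ minimizes
$$\sum[f(X_k)-Y_k]^2+\int_0^1(f')^2dx$$
over $H_+$, where the sum is over the responses observed in stage $r$. If there are none, let $m=0$. Subjects arriving after the $n_r$ subjects of this stage are skipped.

*The errors in one stage.* From now on, $N(J)$ and $S(J)$ denote the number of observations in an interval $J$ and the sum of their errors, within the stage under discussion. For a closed interval $I\subset[0,1]$, let $\rho(I)=\int_I\rho_i\,dx$ and
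$$\xi(I)=\sup_{J\supset I}|S(J)|/N(J),$$
where $J$ ranges over intervals. Put $\xi(I)=\infty$ if $N(I)=0$.

**Lemma 4.** *Given the earlier stages, for $0<u\le1$,*
$$P\{\xi(I)>u\}\le6e^{-u^2\rho(I)/16},\qquad P\{N(I)<1/u\}\le3e^{-u\rho(I)/2}.\tag{6}$$
*Moreover, if $I=[s,t]$ and $i<r$, then*
$$\tilde\mu_i(s)\le\mu(t)+\xi(I),\qquad\tilde\mu_i(t)\ge\mu(s)-\xi(I).\tag{7}$$

**Proof.** Given the design of the stage, its errors are independent and standard normal. For a standard normal random walk, the maximal inequality for the exponential martingale gives
$$P\Big\{\sup_{k\ge0}(S_k-uk)>y\Big\}\le e^{-2uy}.\tag{8}$$
Write $N=N(I)$. If $S(J)>uN(J)$ for some $J\supset I$, then either $S(I)>uN/2$, or one of the two walks leading away from $I$ realizes the event in (8) with $y=uN/4$. Allowing for both signs, the conditional probability that $\xi(I)>u$ is at most $6e^{-u^2N/8}$.

Now $N$ is binomial with mean $\rho(I)$, so $Ee^{-zN}\le e^{-z\rho(I)/2}$ for $0\le z\le1$. Both parts of (6) follow, the second by Markov's inequality.

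By the max–min formula for isotonic regression (Robertson et al., 1988), the fit at the first design point of $I$ is at most the largest average response over intervals $[s',t]$ with $s'\le s$. This gives the first part of (7). The second is symmetric. $\square$

*The cost.* The next lemma shows that errors in the estimated slope do not inflate the expected number of responses.

**Lemma 5.** *For every $\mu\in\mathcal M$, the expected number of observed responses is at most $CB\eta^{-3}$.*

**Proof.** Since $\sum\kappa_i\le3$, it suffices to show that
$$E\int_0^1\ell_j^{-2}dx\le C\eta^{-2},\qquad0\le j<r.\tag{9}$$
This is immediate if $\lambda\ge1$, so suppose that $\lambda<1$.

Fix $0<x<1$. Let $s$ be the largest $t\le\min(\eta,x,1-x)$ for which $\mu(x+t)-\mu(x-t)\le\eta$. Let $D_i=\max\{h_i(x),\,i^3\ell_{i-1}(x)^2/\lambda\}$. Since $\ell_0(x)\ge s$ and $\ell_i(x)\ge\min\{\ell_{i-1}(x),D_i\}$,
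$$\ell_j(x)^{-2}\le4s^{-2}+\sum_{i\le j}(D_i^{-2}-4s^{-2})_+.\tag{10}$$

Condition on the stages before $i$, and write $\ell=\ell_{i-1}(x)$ and $t_0=i^3\ell^2/\lambda$. The $i$th summand vanishes if $t_0\ge s/2$. Otherwise its expectation is
$$\int_{t_0}^{s/2}2t^{-3}P\{h_i(x)<t\}\,dt.\tag{11}$$
By (7), $h_i(x)\ge t$ if $\xi\le\eta$ for both $[x-s,x-t]$ and $[x+t,x+s]$. For either interval and $t\le s/2$, (5) gives
$$\eta^2\rho\ge\frac\lambda{i^2}\int_t^s\frac{dv}{(\ell+v)^2}\ge\frac{\lambda s}{2i^2(\ell+t)(\ell+s)}=:T.$$
So $P\{h_i(x)<t\}\le12e^{-T/16}$.

If $\ell\ge s$, then $T\ge is/(8t_0)$. The probability is at most $Ct_0^2/(is)^2$, and (11) is at most $C/(is)^2$.

If $\ell<s$, then $T\ge\lambda/\{4i^2(\ell+t)\}$. The probability is at most $Ci^8(\ell^4+t^4)/\lambda^4$, and (11) is at most
$$C(i^2\lambda^{-2}+i^8s^2\lambda^{-4})\le C/(is)^2,$$
because $\lambda\ge i^3s$ by (4).

Summing in (10) gives $E\ell_j(x)^{-2}\le\min(\ell_*^{-2},Cs^{-2})$. Let $G$ be the Hardy–Littlewood maximal function of $\mu'$. If $s<\min(\eta,x,1-x)$, then $\mu(x+s)-\mu(x-s)=\eta$, and so $1/s\le2G(x)/\eta$. In all cases, therefore,
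$$E\ell_j(x)^{-2}\le C\{\ell_0(x)^{-2}+\eta^{-2}G(x)^2\}.$$
Here $\int\ell_0^{-2}\le\eta^{-2}+4/\ell_*\le5\eta^{-2}$, and the maximal theorem gives $\int G^2\le C\int(\mu')^2\le C$. This proves (9). $\square$

*Finding the steep parts.* For the analysis only, divide $[0,1]$ into closed cells as follows. The end cells are $[0,\eta^2]$ and $[1-\eta^2,1]$. Between them, proceed from the left and cut whenever the length reaches $\eta$ or the increase of $\mu$ reaches $6\eta$. Join any remainder to the preceding cell.

An interior cell $I$ either has length at least $\eta$ or has increase at least $6\eta$. In the latter case $36\eta^2/|I|\le\int_I(\mu')^2$, by the Schwarz inequality. Hence $\mu$ increases by at most $12\eta$ on each cell, and
$$\eta^2\le|I|\le2\eta,\qquad\sum_I\frac{\eta^2}{|I|}\le4.\tag{12}$$
In particular there are at most $8/\eta$ cells.

**Lemma 6.** *If $A$ is large enough, then for each cell $I$ there is a random variable $L\ge0$, determined by the first $r-1$ stages, such that $EL^4\le\ell_*^4$ and*
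$$\ell_{r-1}\le3|I|+\ell_*+L\quad\text{on }I.$$

**Proof.** One may take $L=0$ if $\lambda\ge1$, if $I$ is an end cell, or if $|I|\ge\eta$. Otherwise write $I=[s,t]$, so that $\mu(t)-\mu(s)\ge6\eta$. Fix $x\in I$. Let $L_i=\ell_i(x)$ if $\ell_i(x)>\max(2|I|,\ell_*)$, and $L_i=0$ if not. Then $L_i\le L_{i-1}$ and $L_0\le\eta$.

Condition on the stages before $i$, and suppose that $L_{i-1}=\ell>0$. Let $z\ge1$ and $y=zi^3\ell^2/\lambda$. The event $L_i>y$ requires that $y<\ell$ and
$$h_i(x)>\max(y,2|I|)\ge|I|+y/2.$$
On this event, the intervals $[s-y/2,s]$ and $[t,t+y/2]$ lie in $[0,1]$, and
$$\tilde\mu_i(t+y/2)-\tilde\mu_i(s-y/2)\le3\eta.$$
By (7), one of the two has $\xi>\eta$. Both lie within $\ell$ of $x$, so by (5) each has $\eta^2\rho\ge\lambda y/(8i^2\ell^2)\ge z/8$. Thus $P\{L_i>y\}\le12e^{-z/128}$.

Integrating this tail, and then removing the conditioning, gives
$$EL_i^k\le(C_1ki^3/\lambda)^k\,EL_{i-1}^{2k},\qquad k\ge1,$$
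where $C_1$ does not depend on $A$. Let $k_i=2^{r+1-i}$ and
$$V_i=A2^r(EL_i^{k_i})^{1/k_i}/\lambda.$$
Since $k_ii^3\le8\cdot2^r$, taking $A\ge8C_1$ gives $V_i\le V_{i-1}^2$. Also $V_0\le A2^r/B=\eta^{1/(2^r-1)}$. Therefore
$$V_{r-1}^2\le(A2^r/B)^{2^r}=\eta A2^r/B.$$
As $k_{r-1}=4$, this implies $(EL_{r-1}^4)^{1/2}\le\lambda^2\eta/B=\ell_*^2$. Take $L=L_{r-1}$ and use (5). $\square$

*The spline.* The first order condition for $m$ (Tantiyaswasdikul and Woodroofe, 1994, Lemma 2) may be written as
$$\sum[m(X_k)-\mu(X_k)-\varepsilon_k]\,g(X_k)+\int_0^1m'g'\,dx\le0\tag{13}$$
for all $g\in H$ with $m-g\in H_+$. Below, $N$, $S$, $\xi$ and all sums refer to stage $r$, and $\sum g$ stands for $\sum g(X_k)$.

**Lemma 7.** *Let $u\ge\eta$, and suppose that*

(i) *$\xi(I)\le u$ and $N(I)\ge1/(u\eta)$ for every cell $I$;*

(ii) *$|S(J)|\le uN(J)+u/\eta^2$ for every interval $J$ containing $0$ or $1$.*

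*Then $\|m-\mu\|_\infty\le74u$.*

**Proof.** The hypotheses, and the properties of the cells used below, are preserved by reflecting both axes. So it suffices to bound $D=\max(m-\mu)$. Let the maximum be attained at $x_0$, and suppose that $D>74u$. For $v>0$, let
$$g_v=\min\{v,(m-m(x_0)+v)_+\}.$$
Then $g_v$ and $m-g_v$ are nondecreasing, $g_v=v$ on $[x_0,1]$, and $m'g_v'=(g_v')^2$ a.e. Noise terms will be bounded through the identity
$$\sum\varepsilon_kg(X_k)=\int_0^\infty S(\{g>t\})\,dt,\qquad g\ge0 .$$

Suppose first that the cell containing $x_0$ is followed by at least two cells. Let $I$ and $I'$ be the next two, and let $x_1$ be the right endpoint of $I'$. By the choice of $x_0$,
$$m(x_1)-m(x_0)\le\mu(x_1)-\mu(x_0)\le36\eta .$$
Use $g=g_u-(u/\eta)\phi_{I'}$ in (13). This function is nonnegative, and its nonempty level sets are intervals containing $I$. So (i) gives
$$\sum\varepsilon_kg(X_k)\le u\sum g,\qquad \sum g\ge uN(I)\ge1/\eta.$$
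Where $g>0$, we have $m-\mu\ge D-37u$. Hence
$$\frac{D-38u}\eta\le(D-38u)\sum g\le\frac u{|I'|}\int_{I'}m'\,dx\le\frac{36u}\eta ,$$
a contradiction.

Otherwise $\mu(1)-\mu(x_0)\le24\eta$. Then $m-\mu\ge D-28u>u$ wherever $g_{4u}>0$. By (ii),
$$\sum\varepsilon_kg_{4u}(X_k)\le u\sum g_{4u}+4u^2/\eta^2 ,$$
so (13) yields $\int(g_{4u}')^2\le4u^2/\eta^2$. By the Schwarz inequality, $g_{4u}\ge2u$ on the last cell.

Now use $g=\min(g_{4u},2u)$ in (13). Its nonempty level sets are intervals containing the last cell. So (i) gives $\sum g>0$ and $(D-29u)\sum g\le0$, again a contradiction. $\square$

Let $r_K=\lceil\log_2\log K\rceil$.

**Theorem 2.** *Let $K_0\le K\le n$ and $1\le r\le r_K$. For a suitable $\eta$, depending only on $n$, $K$ and $r$, the rule above uses at most $n$ subjects, has budget $K$, and satisfies*
$$\sup_{\mu\in\mathcal M}E_\mu\|m-\mu\|_\infty\le C\{n^{-1/4}+(2^r/K)^{\gamma_r}\}.$$

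**Proof.** Let $Z=\|m-\mu\|_\infty$. We first show that $EZ\le C\eta$.

Let $u=M\eta$, where $1\le M\le1/\eta$. By (8), condition (ii) fails with probability at most $4e^{-2M^2}$. For a cell $I$, let $T_I=\eta^2\int_I\rho_r$. Given the first $r-1$ stages, (6) shows that (i) fails at $I$ with probability at most $9e^{-MT_I/16}$. By Lemma 6 and (12),
$$\frac1{T_I}\le\frac{(3|I|+\ell_*+L)^2}{\lambda|I|}\le\frac{54}B+W_I,\qquad W_I=\frac{3\eta^2}{|I|}\Big(1+\frac{L^2}{\ell_*^2}\Big),$$
and $\sum_IEW_I^2\le C$. Thus $T_I\ge\min\{B/108,1/(2W_I)\}$, and
$$\sum_IEe^{-MT_I/16}\le\frac8\eta e^{-MB/1728}+\frac C{M^2}\sum_IEW_I^2 .$$
If $A\ge3456$, then the first term is at most $8\eta^{2M-1}\le C/M^2$, by (4). Lemma 7 now gives
$$P\{Z>74M\eta\}\le C/M^2,\qquad1\le M\le1/\eta .$$

It follows that $E\min(Z,74)\le C\eta$ and $P\{Z>74\}\le C\eta^2$. Next, $\|m\|_\infty\le\max|Y_k|$, since otherwise truncation would lower the criterion. As $\|\mu\|_\infty\le2$, we have $Z\le4+\max|\varepsilon_k|$, the maximum being over at most $\lceil\eta^{-4}\rceil$ errors. By Hölder's inequality,
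$$E(Z;Z>74)\le(EZ^4)^{1/4}P\{Z>74\}^{3/4}\le C\eta^{3/2}\sqrt{\log(1/\eta)}\le C\eta .$$
So $EZ\le C\eta$.

By Lemma 5, the expected number of responses is at most $C_22^r\eta^{-1/\gamma_r}$ for an absolute constant $C_2$. Take
$$\eta=\max\{(4/n)^{1/4},\ (C_22^r/K)^{\gamma_r}\},$$
so that the budget is met. Since $2^r\le2\log K$ and $K_0$ is large, $\eta\le1/4$. The number of subjects used is at most $r+3\eta^{-4}\le r+3n/4\le n$. $\square$

*Exact orders.* The two theorems combine as follows.

**Corollary.** *Let $K_0\le K\le n$.*

(a) *For each fixed finite $r$, with constants depending only on $r$,*
$$R(n,K,r)\asymp n^{-1/4}+K^{-\gamma_r}.$$

(b) *For $r_K\le r\le\infty$, with absolute constants,*
$$R(n,K,r)\asymp n^{-1/4}+(\log K/K)^{1/3}.$$

(c) *If $K\to\infty$, $K\le n^{3/4}$ and $R(n,K,r)=O\{R(n,K,\infty)\}$, then*
$$r\ge\log_2\log K-\log_2\log\log K-O(1).$$

**Proof.** Part (a) follows from Theorems 1 and 2 when $r\le r_K$. If $r>r_K$, then $K$ is bounded in terms of $r$, and the estimator zero gives the upper bound.

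For the other parts, note that
$$\tfrac13-\gamma_r=1/(9\cdot2^r-6).$$
At $r=r_K$ this gives $(2^r/K)^{\gamma_r}\le C(\log K/K)^{1/3}$. Since $R$ is nonincreasing in $r$, (b) follows.

Under the conditions of (c), Theorem 1 and (b) give $K^{1/3-\gamma_r}=O\{(\log K)^{1/3}\}$. Taking logarithms, $2^{-r}\log K=O(\log\log K)$. $\square$

**Example.** The table gives the rate when subjects are plentiful, and the order of the budget needed to match the rate $n^{-1/4}$ of the full sample.

| Stages | 1 | 2 | 3 | 4 | unrestricted |
|---|---|---|---|---|---|
| Rate | $K^{-1/4}$ | $K^{-3/10}$ | $K^{-7/22}$ | $K^{-15/46}$ | $(\log K/K)^{1/3}$ |
| Budget | $n$ | $n^{5/6}$ | $n^{11/14}$ | $n^{23/30}$ | $n^{3/4}\log n$ |

*Remarks.* The gain requires monotonicity (cf. Bull, 2013, Theorem 7). A tent of height $\eta$ and base $4\eta^2$ lies in the unit ball of $H$. Under $\mu=0$, one of $\lfloor1/(4\eta^2)\rfloor$ disjoint bases receives at most $8K\eta^2$ responses on average. By (1), the divergence from the corresponding tent is at most $4K\eta^4$. So no rule improves on $K^{-1/4}$ over the whole ball.

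If the budget must hold surely, Theorem 1 still applies. For fixed $\epsilon>0$, one may run the rule with budget $\epsilon K$ and halt it at $K$ responses. This changes its outcome with probability at most $\epsilon$, so the same rates hold at any fixed confidence level.

One range is left open. When $r$ grows with $K$ but stays below $r_K$, the bounds of Theorems 1 and 2 may differ by a factor of at most $C2^{r/3}$. Accordingly, (b) and (c) determine the least number of stages only to within $O(\log\log\log K)$.

## 4. References

Agarwal, A., S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. 30th Conference on Learning Theory.*

Bull, A.D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* **41**, 41–62. Theorem numbering as in arXiv:1207.0327.

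Castro, R., R. Willett and R. Nowak (2005). Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.* **18**.

Durot, C., V.N. Kulikov and H.P. Lopuhaä (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40**, 1578–1608.

Feige, U., P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* **23**, 1001–1018.

Gaillard, P., S. Gerchinovitz and É. de Montbrun (2023). Adaptive approximation of monotone functions. arXiv:2309.07530.

Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *Adv. Neural Inf. Process. Syst.* **32**.

Karp, R.M. and R. Kleinberg (2007). Noisy binary search and its applications. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 881–890.

Korneichuk, N.P. (1994). Optimization of active algorithms for recovery of monotonic functions from Hölder's class. *J. Complexity* **10**, 265–269.

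Krieg, D. and M. Ullrich (2026). Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.

Lan, Y., M. Banerjee and G. Michailidis (2009). Change-point estimation under adaptive sampling. *Ann. Statist.* **37**, 1752–1791.

Okoroafor, P., V. Gupta, R. Kleinberg and E. Goh (2023). Non-stochastic CDF estimation using threshold queries. *Proc. ACM–SIAM Symposium on Discrete Algorithms.*

Pal, J.K. and M. Woodroofe (2007). Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statist. Sinica* **17**, 1601–1616.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Statist.* **44**, 660–681.

Robertson, T., F.T. Wright and R.L. Dykstra (1988). *Order Restricted Statistical Inference.* Wiley, New York.

Simchowitz, M., K. Jamieson, J.W. Suchow and T.L. Griffiths (2018). Adaptive sampling for convex regression. arXiv:1808.04523.

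Tang, R., M. Banerjee and G. Michailidis (2011). A two-stage hybrid procedure for estimating an inverse regression function. *Ann. Statist.* **39**, 956–989.

Tantiyaswasdikul, C. and M.B. Woodroofe (1994). Isotonic smoothing splines under sequential designs. *J. Statist. Plann. Inference* **38**, 75–87.

Yang, F. and R.F. Barber (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* **13**, 646–677.
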